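\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}

\usepackage{amsfonts,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\def\tP{{\tilde{P}}}
\def\tR{{\tilde{R}}}
\def\tnu{{\tilde{\nu}}}
\def\cP{{\mathcal{P}}}
\def\mbpi{{\boldsymbol{\pi}}}
\def\mba{{\mathbf{a}}}
\def\mbg{{\mathbf{g}}}
\def\mbw{{\mathbf{w}}}
\def\hH{{\hat{H}}}
\def\Bayes{{\mathrm{B}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{An Affine Proof of the Wei--Varshney Relations\\ for Contaminated Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Label noise replaces the two likelihoods of a binary test by mixtures of each other. A theorem of Wei and Varshney ties the mixing weights to the maximal mixture proportions of the pure and contaminated pairs, with no irreducibility assumption. In this paper, we prove the theorem in full from the definitions and one affine identity. The two pairs lie on the same line, and the theorem says that this line leaves the set of probability distributions at the same point whichever pair is used to parametrize it. The proof uses no likelihood ratios, irreducible decompositions, or earlier results. The same parametrization shortens the reduction of the minimax testing problem to a vertex.
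\end{abstract}
\begin{IEEEkeywords}
convex geometry, label noise, maximal mixture proportion, minimax, mutual contamination
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

When labels are noisy, the observed likelihoods are mixtures of the true ones, and they do not by themselves determine the mixing weights. Wei and Varshney \cite[Thm.~1]{wei2014} showed exactly what is missing: the weights are fixed by two linear equations once the maximal proportion of each true likelihood inside the other is specified. These equations define the uncertainty set for their minimax test. In this paper, we show that each equation is a change of origin and unit on a line.

The proof in \cite{wei2014} contaminates one distribution at a time. One lemma treats the second argument of the maximal mixture proportion by proving two opposite inequalities. Another treats the first argument, using the decoupled model of \cite{scott2013} and the existence and uniqueness of irreducible decompositions \cite{blanchard2010,scott2013}. An intermediate proportion is then eliminated between the lemmas. The identity in the second lemma also appears in \cite[Sec.~2]{jain2016}, and a quick derivation from likelihood ratios is in \cite[Sec.~2.1]{zhu2023}.

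The shortest earlier argument that we know for the whole theorem is that of Komiske, Metodiev, and Thaler \cite[Eqs.~(2.3)--(2.7)]{komiske2018}, who reach an equivalent formula in the setting of particle physics. They work with the infimum of the likelihood ratio and pass it through the linear-fractional map that links the pure and contaminated ratios (for this map see also \cite[Sec.~2]{blanchard2016}). The proof in Section~\ref{sec:theory} dispenses with both the ratio and the map, and we compare the two arguments after giving it. Section~\ref{sec:robust} treats the vertex lemma of \cite{wei2014}, and Section~\ref{sec:numerical} works through an example.

The geometric picture that we use is not new. Extrapolating observed mixtures to the boundary of a simplex is the basis of the methods in \cite{katz2019}, where joint irreducibility is assumed, and related linear descriptions of partially identified mixtures are given in \cite{henry2014}. In convex geometry, the point where a ray leaves a convex set defines the Funk metric. That aligned points share this exit point is the usual reason why the metric is additive along segments \cite[Prop.~2.2(c)]{papadopoulos2014}, and \cite[Cor.~2.8]{papadopoulos2014}, proved there with a supporting functional, is a Euclidean analogue of the theorem for one-sided contamination. Our contribution is to observe that the shared exit point alone proves the Wei--Varshney theorem.

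\section{Problem Statement}
\label{sec:prob}

Let $\cP$ be the set of probability distributions on an arbitrary measurable space, regarded as a subset of the vector space of finite signed measures. Hypotheses $h_0$ and $h_1$ have distributions $P_0, P_1 \in \cP$, but only the mixtures
\begin{equation}\label{eqn:model}
\tP_0 = (1-\pi_0) P_0 + \pi_0 P_1, \qquad \tP_1 = (1-\pi_1) P_1 + \pi_1 P_0
\end{equation}
are observed. The contamination proportions satisfy
\begin{equation}\label{eqn:delta}
\pi_0, \pi_1 \geq 0, \qquad \delta := 1 - \pi_0 - \pi_1 > 0.
\end{equation}
The maximal mixture proportion of $Q \in \cP$ in $P \in \cP$ is \cite{blanchard2010,scott2013}
\begin{equation}\label{eqn:nu}
\nu^\ast(P,Q) = \max\{\alpha \in [0,1] : P = \alpha Q + (1-\alpha) S \text{ for some } S \in \cP\}.
\end{equation}
The task is to relate $\pi_0$ and $\pi_1$ to the values of $\nu^\ast$ on the pure and contaminated pairs.

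We take $P_0 \neq P_1$. This is implicit in \cite[Thm.~1]{wei2014}, whose denominators vanish exactly when $P_0 = P_1$. In that case all the maximal proportions equal $1$, and the relations with denominators cleared read $0 = 0$.

\section{Contamination Model Theory}
\label{sec:theory}

We begin by solving the equation in \eqref{eqn:nu} for $S$. The definition then measures how far one can travel from $Q$ through $P$ without leaving $\cP$.

\begin{lemma}\label{lem:exit}
For distinct $P, Q \in \cP$,
\[
\frac{1}{1 - \nu^\ast(P,Q)} = \max\{t \in \mathbb{R} : Q + t(P - Q) \in \cP\}.
\]
\end{lemma}
\begin{IEEEproof}
Since $P \neq Q$, the value $\alpha = 1$ is infeasible in \eqref{eqn:nu}. As $\alpha$ increases through $[0,1)$, $t = 1/(1-\alpha)$ increases through $[1,\infty)$, and the equation in \eqref{eqn:nu} reads $S = Q + t(P-Q)$. Values $t < 1$ do not affect the maximum because $t = 1$ is feasible.\footnote{This also confirms that the maximum in the definition \eqref{eqn:nu} exists. The feasible $t$ are those with $Q(A) + t(P(A) - Q(A)) \geq 0$ for every event $A$. They form a closed set, which is bounded above because $P(A) < Q(A)$ for some $A$.}
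\end{IEEEproof}

\begin{theorem}[Wei and Varshney]\label{thm:main}
Under \eqref{eqn:model} and \eqref{eqn:delta},
\begin{align*}
\pi_0 + \nu^\ast(\tP_0, \tP_1) \pi_1 &= \frac{\nu^\ast(\tP_0, \tP_1) - \nu^\ast(P_0, P_1)}{1 - \nu^\ast(P_0, P_1)},\\
\nu^\ast(\tP_1, \tP_0) \pi_0 + \pi_1 &= \frac{\nu^\ast(\tP_1, \tP_0) - \nu^\ast(P_1, P_0)}{1 - \nu^\ast(P_1, P_0)}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
Write $\nu = \nu^\ast(P_0,P_1)$ and $\tnu = \nu^\ast(\tP_0,\tP_1)$. By \eqref{eqn:model}, $\tP_0 - \tP_1 = \delta (P_0 - P_1) \neq 0$, and for every real $t$,
\begin{equation}\label{eqn:line}
\tP_1 + t(\tP_0 - \tP_1) = P_1 + (\pi_1 + \delta t)(P_0 - P_1).
\end{equation}
Take the largest $t$ for which this measure lies in $\cP$. Lemma~\ref{lem:exit} applied to the left side gives $t = 1/(1-\tnu)$. Applied to the right side it gives $\pi_1 + \delta t = 1/(1-\nu)$, since $\delta > 0$. Hence
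\[
\frac{1-\tnu}{1-\nu} = \pi_1 (1-\tnu) + \delta = 1 - \pi_0 - \tnu \pi_1 .
\]
Subtracting from $1$ gives the first relation. Exchanging the indices $0$ and $1$ gives the second.
\end{IEEEproof}

Fig.~\ref{fig:line} shows the proof. The exit point $S^\ast$, called the residue in \cite{katz2019}, does not move under contamination. Only the origin and the unit used to locate it change.

\begin{figure}[ht]
\centering
\setlength{\unitlength}{1pt}
\begin{picture}(360,50)
\put(0,25){\vector(1,0){360}}
\put(20,25){\circle*{4}}
\put(80,25){\circle*{4}}
\put(170,25){\circle*{4}}
\put(220,25){\circle*{4}}
\put(320,25){\circle*{4}}
\put(20,39){\makebox(0,0){$P_1$}}
\put(80,39){\makebox(0,0){$\tP_1$}}
\put(170,39){\makebox(0,0){$\tP_0$}}
\put(220,39){\makebox(0,0){$P_0$}}
\put(320,39){\makebox(0,0){$S^\ast$}}
\put(20,11){\makebox(0,0){$0$}}
\put(80,11){\makebox(0,0){$\pi_1$}}
\put(170,11){\makebox(0,0){$\pi_1+\delta$}}
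\put(220,11){\makebox(0,0){$1$}}
\put(320,11){\makebox(0,0){$1/(1-\nu)$}}
\end{picture}
\caption{The line $P_1 + s(P_0 - P_1)$, labeled by $s$. Its last point in $\cP$ is $S^\ast$. With origin $\tP_1$ and unit $\delta$, the same point has coordinate $1/(1-\tnu)$.}
\label{fig:line}
\end{figure}

The two lemmas on which the original proof rests are now special cases. Applying Theorem~\ref{thm:main} to the pair $(P_0,P_1)$ with proportions $(0,\pi_1)$ gives the first line of \cite[Lem.~1]{wei2014}. Applying it to the pair $(P_0,\tP_1)$ with proportions $(\pi_0/(1-\pi_1),0)$ gives the first line of \cite[Lem.~2]{wei2014}. The second lines follow by symmetry.

The argument of \cite{komiske2018} is also short, but as a proof of Theorem~\ref{thm:main} it has more parts. It must first identify \eqref{eqn:nu} with an infimum of ratios of densities or of probabilities \cite[Sec.~4]{blanchard2016}; such an infimum is the definition in \cite{komiske2018}. It then writes the contaminated ratio as a function of the pure ratio $r$,
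\[
\phi(r) = \frac{(1-\pi_0) r + \pi_0}{\pi_1 r + 1 - \pi_1},
\]
and needs $\phi$ to be increasing and continuous in order to exchange it with the infimum. Points or events charged by $\tP_1$ but not by $P_1$ require a separate check, since they enter one infimum and not the other. Finally, $\tnu = \phi(\nu)$ is rearranged into the stated form. In the proof above, Lemma~\ref{lem:exit} takes the place of the first step. After that the change of variable is affine and nothing is divided by a density or a probability, so there is no map $\phi$ to analyze, no limit to take, and no exceptional set.

\begin{remark}
The proof also uses less about $\cP$, namely only that the maxima exist. It therefore applies unchanged if $S$ in \eqref{eqn:nu} is confined to any class that contains $P_0, P_1, \tP_0, \tP_1$ and for which the maxima exist. The likelihood ratio formula can fail for such a class. For non-increasing mass functions on two points, with $P = (3/4,1/4)$ and $Q = (1,0)$, the maximal proportion is $1/2$ while the smallest ratio is $3/4$.
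\end{remark}

\section{Contamination-Robust Hypothesis Testing}
\label{sec:robust}

In \cite{wei2014}, Theorem~\ref{thm:main} converts prior bounds on $\nu^\ast(P_0,P_1)$ and $\nu^\ast(P_1,P_0)$ into linear constraints on $\mbpi = (\pi_0,\pi_1)^T$, and the worst-case Bayes risk is then located at a vertex. This section shows that the line of Fig.~\ref{fig:line} simplifies that step too.

Fix $\tP_0 \neq \tP_1$. Let $\Pi = \{\mbpi : \mba_i^T \mbpi \leq b_i,\ i = 1,\dots,m\}$ be a non-empty bounded polygon of proportions that satisfy \eqref{eqn:delta} and are compatible with \eqref{eqn:model}. For a decision rule $\hH$ and $j \in \{0,1\}$, let $R_j$ and $\tR_j$ be the probabilities of deciding against $h_j$ under $P_j$ and $\tP_j$. The Bayes risk is $R_\Bayes = w_0 R_0 + w_1 R_1$, where $\mbw = (w_0,w_1)^T \neq 0$ holds the non-negative products of priors and costs.

From \eqref{eqn:model}, $P_j = \tP_j + (\pi_j/\delta)(\tP_j - \tP_{1-j})$. Thus $R_j = \tR_j - (\pi_j/\delta)(1 - \tR_0 - \tR_1)$, and
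\begin{equation}\label{eqn:risk}
R_\Bayes(\hH,\mbpi) = w_0 \tR_0 + w_1 \tR_1 - (1 - \tR_0 - \tR_1)\, f(\mbpi), \qquad f(\mbpi) = \frac{\mbw^T \mbpi}{1 - \pi_0 - \pi_1}.
\end{equation}
The function $f$ does not involve the rule. This yields \cite[Lem.~3]{wei2014}, with the added conclusion that one vertex serves for all rules.

\begin{lemma}\label{lem:vertex}
There is a vertex $\mbpi^\ast$ of $\Pi$ that maximizes $R_\Bayes(\hH,\cdot)$ over $\Pi$ for every rule $\hH$ with $\tR_0 + \tR_1 \leq 1$. The cone generated by $\{\mba_i : \mba_i^T \mbpi^\ast = b_i\}$ contains a nonzero vector with non-positive entries.
\end{lemma}
\begin{IEEEproof}
By \eqref{eqn:risk}, any minimizer of $f$ maximizes the risk of every such rule. Let $\rho = \min_\Pi f \geq 0$ and $\mbg = \mbw + \rho\,(1,1)^T$. Since $f(\mbpi) - \rho = (\mbg^T \mbpi - \rho)/(1-\pi_0-\pi_1)$, the functions $f$ and $\mbg^T \mbpi$ have the same minimizers on $\Pi$. A linear function $\mbg^T\mbpi$ attains its minimum over a bounded polygon at a vertex, and at a minimizer $-\mbg$ is a non-negative combination of the active $\mba_i$ by linear programming duality \cite{bt1997}. The vector $-\mbg$ is nonzero and has non-positive entries.
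\end{IEEEproof}

\section{Numerical Example}
\label{sec:numerical}

We check the theorem on the exponential example of \cite{wei2014}, in which $P_0$ and $P_1$ have rates $1$ and $2$ and $(\pi_0,\pi_1) = (0.2, 0.3)$. The measure $P_1 + s(P_0 - P_1)$ has density $e^{-2y}\bigl(2 + s(e^y - 2)\bigr)$ on $y \geq 0$, which is non-negative exactly for $0 \leq s \leq 2$. The distributions $P_1, \tP_1, \tP_0, P_0$ sit at $s = 0, 0.3, 0.8, 1$.

By Lemma~\ref{lem:exit}, the endpoint $s = 2$ gives $\nu^\ast(P_0,P_1) = 1/2$ and $\nu^\ast(\tP_0,\tP_1) = 1 - 0.5/1.7 = 12/17$. The endpoint $s = 0$ gives $\nu^\ast(P_1,P_0) = 0$ and $\nu^\ast(\tP_1,\tP_0) = 1 - 0.5/0.8 = 3/8$. The contaminated values agree with the figures $0.7059$ and $0.3750$ reported in \cite{wei2014}. Both sides of the first relation in Theorem~\ref{thm:main} equal $7/17$, and both sides of the second equal $3/8$.

\section{Conclusion}
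\label{sec:conclusion}

We have proved the Wei--Varshney relations for arbitrary distributions by reading $1/(1-\nu^\ast)$ as the coordinate of the point where a line leaves the set of probability distributions. Contamination keeps the line and changes its coordinate affinely, and the two relations record this change at the two exit points. The same description separates the decision rule from the contamination proportions in the Bayes risk, so a single vertex is least favorable for all rules that are no worse than guessing.

\end{document}
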